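# Uniqueness of equilibrium in an exchange with impatient demand and patient supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exchange of Iyengar and Kumar, in which sellers with private waiting costs post prices on a finite grid and queue for price-sensitive buyers. Waiting costs have a continuous distribution $F$ with support $[0,\bar\delta]$, and demand at the lowest price exceeds supply. We prove that the equilibrium is unique for every grid and every non-increasing demand function if and only if $F(x)/x$ is non-increasing. For markets in which supply is at most a fraction $\rho<1$ of the demand at the highest price, the exact condition is that $(1-\rho+\rho F(x))/x$ be strictly decreasing. Under either condition the equilibrium can be computed by bisection on one number. These shape conditions are not needed when prices are continuous. If $F^{-1}$ is locally Lipschitz on $(0,1]$, and demand is continuous and equals supply at no more than one price, then the exchange on a bounded price interval has exactly one equilibrium, and all grid equilibria converge to it as the tick size vanishes.

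## 1 Introduction

An equilibrium model of a market gives a definite prediction only when its equilibrium is unique. Markets that execute orders by price priority often lack this property. The more sellers undercut a given price, the longer the wait at that price, and the stronger the incentive to undercut as well. Different beliefs about execution times can therefore be self-fulfilling.

Iyengar and Kumar (2006) model such a market as a priority queue in which the posted price determines both a seller's priority and her rate of service. Their Theorem 1 obtains an equilibrium from Brouwer's theorem. It also shows that less patient sellers post lower prices, provided that the equilibrium execution time is strictly increasing and convex in the price. They do not address uniqueness. They compute equilibria by numerically minimizing a fixed point residual, and they pass to continuous prices formally, for inelastic demand.

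We work in their model, assuming that demand at the lowest price exceeds supply. On a grid this is necessary for finite execution times. Our contributions are the following.

(a) We determine exactly which waiting cost distributions guarantee a unique equilibrium, both over all markets and over all markets with a given bound on the load (Theorem 1). The conditions do not depend on the number of prices or on the elasticity of demand. For example, let $F(x)=(x/\bar\delta)^\gamma$. If $\gamma\le1$, the equilibrium is always unique. If $\gamma>1$, it is unique in all markets of load at most $\rho$ exactly when $\rho\le1/\gamma$.

(b) We reduce the equilibrium conditions to one equation in one unknown, allowing for prices that no seller uses. Under the uniqueness conditions, bisection solves this equation with linear work per step. We also remove the convexity hypothesis from the monotonicity statement.

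(c) For continuous demand on a bounded price interval, we prove that an equilibrium exists. If $F^{-1}$ is locally Lipschitz on $(0,1]$ and there is at most one market clearing price, it is unique and is the limit of all grid equilibria (Theorem 2). The hypothesis on the clearing price cannot be dropped.

The closest earlier work concerns the purchase of priority in queues. With two priority classes and identical customers there can be three equilibria; see Hassin and Haviv (2003, pp. 83–85) and Haviv and Winter (2020). Gavirneni and Kulkarni (2016) and Cao, Wang and Xie (2019) study two classes with heterogeneous waiting costs, and the latter show that the number of equilibria depends on the cost distribution. The necessity of our conditions is an instance of this known two-class effect. The new part is their sufficiency for any number of classes and for price-dependent service rates, for which we know of no earlier result. Talak, Manjunath and Proutiere (2017) prove uniqueness with many priority levels in a different, one-shot boarding game, assuming that all levels are occupied and their prices are well separated.

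Continuous bidding for priority goes back to Kleinrock (1967). Its equilibrium was analyzed by Lui (1985) and Glazer and Hassin (1986), and extensions include Afèche and Mendelson (2004), Kittsteiner and Moldovanu (2005), and Seo and Kim (2026). In these models the bid does not change the bidder's service rate, which here corresponds to inelastic demand.

We borrow two methods. Generating cutoffs by a forward recursion, and deducing uniqueness from its monotonicity, follows Crawford and Sobel (1982). Passing to the limit in monotone equilibria of games with finitely many actions follows Athey (2001). Our main step is a change of variables that makes the recursion of the exchange monotone.

## 2 Online exchange with a finite price grid

The set of allowed prices is $\mathcal P=\{p_1<\dots<p_N\}$, with $N\ge2$. Only price differences matter to a seller, so we set $p_1=0$. We write $P=p_N$ and $\Delta_j=p_{j+1}-p_j$. Iyengar and Kumar take all $\Delta_j$ equal to a tick size $\epsilon$.

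Sellers arrive in a Poisson stream of rate $\lambda>0$, each with one unit, and post a price that they cannot revise. When the lowest outstanding price is $p$, purchases occur at rate $\mu(p)>0$. The demand function $\mu$ is non-increasing; it is written $\mu\beta(p)$ by Iyengar and Kumar. We put $m(p)=1/\mu(p)$ and use the subscript $j$ for values at $p_j$.

A seller with waiting cost $x$ who posts $p$ earns $p-xT(p)$, where $T(p)$ is the expected execution time. We call $x$ her type. Types are independent, with a continuous distribution function $F$ whose support is $[0,\bar\delta]$. Thus $q=F^{-1}$ is continuous and strictly increasing on $[0,1]$, and $q(0)=0$.

### 2.1 Information structure and equilibrium

A seller knows her own type and the market parameters, but does not observe the outstanding orders. Suppose posted prices have distribution $\alpha$. Define

$$s(p)=\alpha((p,P]),\qquad Y(p)=1-\lambda\int_{[0,p]}m\,d\alpha,\qquad A(p)=m(p)Y(p)+\lambda\int_{[0,p]}m^2\,d\alpha,$$

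with $Y(0-)=1$. The formula for the mean sojourn time in a preemptive priority queue (Iyengar and Kumar, 2006, Lemma 1) reads

$$T(p)=\frac{A(p)}{Y(p-)\,Y(p)}\quad\text{if }Y(p)>0,\qquad T(p)=\infty\quad\text{otherwise}.\tag{1}$$

Put $Y_0=s_0=1$. Summation by parts gives

$$A_j=m_1+\sum_{i=1}^{j-1}(m_{i+1}-m_i)Y_i,\qquad D_j:=\mu_jY_j-\lambda s_j=\mu_1-\lambda-\sum_{i=1}^{j-1}(\mu_i-\mu_{i+1})Y_i.\tag{2}$$

**Definition 1.** *A measurable strategy $\sigma:(0,\bar\delta]\to\mathcal P$, with induced price distribution $\alpha$, is an equilibrium if, for every $x$, the price $\sigma(x)$ maximizes $p-xT(p)$ over $\mathcal P$ and $T(\sigma(x))<\infty$.*

If $\lambda\ge\mu_1$, then $Y\le0$ at the highest price in use, and there is no such equilibrium. We therefore assume throughout that

$$\lambda<\mu(0).$$

Then $T(0)<\infty$ for every $\alpha$, so the finiteness requirement is automatic and Definition 1 agrees with that of Iyengar and Kumar. A *market* is a triple $(\mathcal P,\mu,\lambda)$ satisfying this assumption. Its *load* is $\lambda/\mu_N$, which may exceed one. We identify equilibria that have the same price distribution.

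### 2.2 Simple examples

Take two prices, a constant demand $\mu$, and $\rho=\lambda/\mu$. Suppose the types up to $x$ post the higher price. Then $Y_1=1-\rho+\rho F(x)$ and $Y_2=1-\rho$. This strategy is an equilibrium if type $x$ is indifferent, that is, if

$$\Delta_1=x(T_2-T_1)=\frac{\rho}{\mu(1-\rho)}\cdot\frac{x}{1-\rho+\rho F(x)}.\tag{3}$$

Let $F(x)=x^2$ on $[0,1]$, $\mu=1$, $\rho=4/5$ and $\Delta_1=60/13$. Both $x=1/3$ and $x=3/4$ solve (3), so uniqueness requires some condition on $F$.

Next take the prices $0,1,2$, with $\mu\equiv1$, $\lambda=1/2$ and types uniform on $[0,5]$. The distribution $\alpha=(3/4,0,1/4)$ gives $T=(1.6,\,2.56,\,3.2)$. Type $5/4$ is indifferent between the extreme prices, and no type wants the middle one, because $T_2>(T_1+T_3)/2$. Hence $\alpha$ is an equilibrium. Thus an equilibrium can skip prices, and its execution time need not be convex.

### 2.3 Stationary equilibria and their uniqueness

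Although $T$ need not be convex, it agrees with a convex function at the prices in use. We prove this in a form that also covers $\mathcal P=[0,P]$, with $T$ defined by (1). The monotonicity assertion is the usual single crossing property.

**Lemma 1.** *Let $\sigma$ be an equilibrium, and let $b$ be the largest point of the support of $\alpha$. Then $\sigma$ is non-increasing. There is a real number $\tau$ such that the function*

$$S(p)=\tau+\int_0^p\frac{dr}{q(s(r))},\qquad 0\le p\le b,\tag{4}$$

*satisfies $S\le T$ on $\mathcal P\cap[0,b]$, with equality at every $\sigma(x)$. If $Y(b)>0$, then $b=P$.*

**Proof:** Let $U(x)=\sigma(x)-xT(\sigma(x))$, and for real $p$ define

$$G(p)=\sup_{0<x\le\bar\delta}\frac{p-U(x)}{x}.$$

This function is convex, non-decreasing and left-continuous, and its slopes are at least $1/\bar\delta$. Optimality gives $G\le T$ on $\mathcal P$. At $\sigma(x)$ equality holds, and $1/x$ is a subgradient of $G$. Subgradients are monotone, so $\sigma$ is non-increasing. In particular $b=\sup\sigma$, and $G$ is finite on $(-\infty,b)$.

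Fix $p\in[0,b)$ and let $x_0=q(s(p))$. Types below $x_0$ post more than $p$, and types above $x_0$ post at most $p$. Comparing subgradients shows that $G'(p)=1/x_0$ whenever the derivative exists; if $x_0=\bar\delta$, the lower bound comes from the bound on the slopes. Hence $G=S$ on $[0,b]$, with $\tau=G(0)$.

If $Y(b)>0$, then $T(P)<\infty$ and $b\ge U(x)\ge P-xT(P)$. Letting $x\to0$ gives $b=P$. ∎

On a grid the price $b$ is in use, so $Y(b)>0$. Every grid equilibrium therefore has $\alpha_N>0$ and $Y_N>0$.

The number $\tau$ determines the whole equilibrium. Given any real $\tau$, start from $Y_0=s_0=1$, $S_1=\tau$ and $A_1=m_1$. At step $j=1,2,\dots$ compute

$$T_j=\max\Big\{S_j,\frac{A_j}{Y_{j-1}^2}\Big\},\qquad Y_j=\frac{A_j}{T_jY_{j-1}},\qquad s_j=s_{j-1}-\frac{\mu_j}{\lambda}(Y_{j-1}-Y_j).\tag{5}$$

Stop if $j=N$ or $s_j\le0$. Otherwise continue with

$$S_{j+1}=S_j+\frac{\Delta_j}{q(s_j)},\qquad A_{j+1}=A_j+(m_{j+1}-m_j)Y_j.\tag{6}$$

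We call this the *run from $\tau$*, and say that it is *complete* if it reaches step $N$. Every run satisfies $0<Y_j\le Y_{j-1}$, $s_j\le s_{j-1}$ and the identities (2). The set of $\tau$ whose run reaches step $j$ is open, and on it the quantities in (5) are continuous in $\tau$.

**Lemma 2.** *The equilibrium price distributions are exactly the vectors $\alpha_j=s_{j-1}-s_j$ given by complete runs with $s_N=0$.*

**Proof:** In an equilibrium, $s_j>0$ for $j<N$, and (6) follows from (2) and (4). Lemma 1 gives $T_j\ge S_j$, with equality if $\alpha_j>0$. Formula (1) gives $T_j\ge A_j/Y_{j-1}^2$, with equality if $\alpha_j=0$. This proves the first equation in (5). The other two follow from (1) and the definition of $Y$.

Conversely, a complete run with $s_N=0$ defines a probability vector $\alpha$ whose execution times are the $T_j$ of the run. We have $T_j\ge S_j$, with equality when $\alpha_j>0$. Assign the price $p_j$ to the types $x\in(q(s_j),q(s_{j-1})]$. This strategy induces $\alpha$. For such a type, the sequence $p_k-xS_k$ has increments $\Delta_k(1-x/q(s_k))$, which are non-negative for $k<j$ and negative for $k\ge j$. Hence, for every $k$,

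$$p_j-xT_j=p_j-xS_j\ge p_k-xS_k\ge p_k-xT_k.\qquad∎$$

The recursion is not monotone in the variables of (5): at a price in use, raising $Y_{j-1}$ with $S_j$ and $A_j$ fixed lowers $Y_j$. The next lemma uses other variables, in which each step sorts a pair of numbers and then adds an increment to each. For $\kappa\ge0$ let

$$g_\kappa(x)=\frac{\kappa+F(x)}{x},\qquad 0<x\le\bar\delta.$$

If $g_\kappa$ is non-increasing, then $g_\eta$ is strictly decreasing for every $\eta>\kappa$.

**Lemma 3.** *Suppose the run from $\tau^*$ gives an equilibrium, and mark its quantities with a star. Suppose $g_\kappa$ is strictly decreasing for $\kappa=\mu_NY_N^*/\lambda$. Then the run from any $\tau<\tau^*$ is complete and has $s_N>0$, while the run from any $\tau>\tau^*$ is incomplete or has $s_N<0$. In particular, the equilibrium is unique.*

**Proof:** Along a run define

$$a_j=S_jY_{j-1},\qquad c_j=\frac{A_j}{Y_{j-1}},\qquad M_j=\max\{a_j,c_j\}>0,\qquad h_j=\frac{Y_j}{q(s_j)},$$

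where $h_j$ is defined when $s_j>0$. By (5), $Y_j=A_j/M_j=Y_{j-1}c_j/M_j$. It follows that $S_jY_j=a_jc_j/M_j=\min\{a_j,c_j\}$. Thus $(a_1,c_1)=(\tau,m_1)$, and (6) becomes

$$a_{j+1}=\min\{a_j,c_j\}+\Delta_jh_j,\qquad c_{j+1}=\max\{a_j,c_j\}+m_{j+1}-m_j.\tag{7}$$

Moreover,

$$Y_j=\prod_{i=1}^j\frac{c_i}{M_i}=\frac{m_1}{M_j}\prod_{i=1}^{j-1}\Big(1+\frac{m_{i+1}-m_i}{M_i}\Big).\tag{8}$$

Since $m_{i+1}\ge m_i$, this is non-increasing in each $M_i$ and strictly decreasing in $M_j$.

Now take $\tau<\tilde\tau$, one of which equals $\tau^*$, and suppose the run from $\tilde\tau$ is complete. Mark its quantities with a tilde. We prove by induction that the run from $\tau$ reaches each step $j\le N$, and that

$$a_j<\tilde a_j,\qquad c_j\le\tilde c_j.\tag{9}$$

This holds for $j=1$. Suppose it holds up to $j$. Then $M_i\le\tilde M_i$ for $i\le j$, so (8) gives $Y_i\ge\tilde Y_i$ for $i\le j$. By (2), $D_j\le\tilde D_j$. Since $\lambda s_j=\mu_jY_j-D_j$, we obtain

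$$s_j\ge\tilde s_j,\quad\text{with strict inequality if }M_j<\tilde M_j.\tag{10}$$

Let $j<N$. Then $s_j\ge\tilde s_j>0$, so the run from $\tau$ continues. Put $\eta=\tilde D_j/\lambda$. Whichever of the two runs is the equilibrium, we have $\tilde D_j\ge D_j^*\ge D_N^*=\lambda\kappa$. Hence $g_\eta$ is strictly decreasing, and

$$h_j=m_j\,\frac{D_j+\lambda s_j}{q(s_j)}\le\lambda m_j\,g_\eta(q(s_j))\le\lambda m_j\,g_\eta(q(\tilde s_j))=\tilde h_j.\tag{11}$$

By (7), $a_{j+1}\le\tilde a_{j+1}$ and $c_{j+1}\le\tilde c_{j+1}$. It remains to make the first inequality strict. If $M_j<\tilde M_j$, then (10) and (11) give $h_j<\tilde h_j$. If $M_j=\tilde M_j$, then

$$\min\{a_j,c_j\}=a_j+c_j-M_j<\tilde a_j+\tilde c_j-\tilde M_j=\min\{\tilde a_j,\tilde c_j\}.$$

In both cases $a_{j+1}<\tilde a_{j+1}$, which completes the induction.

Since $\alpha_N^*>0$, we have $a_N^*>c_N^*$. If $\tau=\tau^*$, it follows that $M_N=a_N<\tilde a_N\le\tilde M_N$. If $\tilde\tau=\tau^*$, then $\tilde M_N=\tilde a_N$ exceeds both $a_N$ and $c_N$. In either case (10) gives $s_N>\tilde s_N$. As $s_N^*=0$, this proves both assertions about runs. Uniqueness follows from Lemma 2. ∎

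We can now state the main result.

**Theorem 1.** *Fix a continuous distribution $F$ with support $[0,\bar\delta]$, and consider markets with finite grids, positive non-increasing demand, and $\lambda<\mu_1$.*

*(a) Every market has an equilibrium, and every equilibrium strategy is non-increasing in the waiting cost.*

*(b) Let $0<\rho<1$. Every market with $\lambda/\mu_N\le\rho$ has a unique equilibrium if and only if $(1-\rho+\rho F(x))/x$ is strictly decreasing on $(0,\bar\delta]$.*

*(c) Every market has a unique equilibrium if and only if $F(x)/x$ is non-increasing on $(0,\bar\delta]$.*

*Both equivalences remain true if only equally spaced grids are allowed. They also remain true if, instead, the number $N\ge2$ of prices is fixed and their spacing is arbitrary.*

**Proof:** (a) Monotonicity is part of Lemma 1. For existence, let $I$ be the open set of $\tau$ whose run is complete with $s_N>0$. Put

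$$\tau_-=m_1-\frac{P}{\bar\delta},\qquad \tau_+=\frac1{\mu_1-\lambda}.$$

The run from $\tau_-$ has $S_j\le m_1$ and $Y_j=s_j=1$ for all $j$, so $\tau_-\in I$. A run from $\tau\ge\tau_+$ has $Y_1=m_1/\tau$ and $s_1\le0$. Hence $\tau^*=\sup I$ lies in $(\tau_-,\tau_+]$, and $\tau^*\notin I$.

The run from $\tau^*$ therefore has a first index $j$ with $s_j\le0$. By continuity $s_j=0$. Suppose $j<N$, and let $\tau\to\tau^*$ within $I$. Then $q(s_j)\to0$, so $S_{j+1}\to\infty$ and $Y_{j+1}\to0$. Consequently $s_{j+1}$ tends to $-\mu_{j+1}Y_j^*/\lambda<0$, which is impossible within $I$. Thus $j=N$, and Lemma 2 gives an equilibrium.

*Sufficiency in (b) and (c).* Take an equilibrium and let $\kappa=\mu_NY_N/\lambda$. Then $\kappa>0$. Since $Y_N\ge1-\lambda/\mu_N$, we also have $\kappa\ge\mu_N/\lambda-1$. In (b), the function $g_{1/\rho-1}$ is strictly decreasing and $\kappa\ge1/\rho-1$. In (c), the function $g_0$ is non-increasing and $\kappa>0$. In both cases $g_\kappa$ is strictly decreasing, and Lemma 3 applies.

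*Necessity in (b).* The function $(1-\rho+\rho F(x))/x$ is continuous and tends to infinity as $x\to0$. If it is not strictly decreasing, it takes the same value at two distinct points of $(0,\bar\delta]$. Choose $\Delta_1$ so that both points solve (3). The resulting market has two prices, load $\rho$, and two distinct equilibria.

For $N>2$, keep demand constant and add $N-2$ prices, each more than $\bar\delta/(\mu(1-\rho))$ below the lower of the original two. The execution time at that original price is at most $1/(\mu(1-\rho))$. No seller gains by moving to a new price, so both equilibria survive.

*Necessity in (c).* If $F(x)/x<F(y)/y$ for some $x<y$, then the condition in (b) fails for all $\rho$ close enough to one. ∎

### 2.4 Computing the equilibrium

Under either uniqueness condition, Lemma 3 gives $I=(-\infty,\tau^*)$. One run thus decides whether a trial value lies below $\tau^*$, using $O(N)$ arithmetic operations and evaluations of $q$. After $k$ bisection steps, $\tau^*$ is confined to an interval of length $2^{-k}(\tau_+-\tau_-)$. By continuity, the runs from the left endpoints converge to the equilibrium. The unused prices need not be known in advance, since the maximum in (5) identifies them.

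Condition (c) holds for every concave $F$. The numerical example in Section 2.4 of Iyengar and Kumar (2006) has fifty prices, uniform waiting costs, $\lambda=3$, $\mu_1\approx11.6$ and $\mu_N\approx0.5$. Its equilibrium is therefore unique, although its load is close to six.

For $F(x)=(x/\bar\delta)^\gamma$ with $\gamma>1$, the derivative of $g_\kappa$ has the sign of $(\gamma-1)F(x)-\kappa$. Condition (b) therefore holds exactly when $\rho\le1/\gamma$.

## 3 Exchange with continuous prices

Now let $\mathcal P=[0,P]$. Let $\mu$ be continuous, positive and non-increasing, with $\lambda<\mu(0)$. Execution times and equilibria are defined by (1) and Definition 1. Integration by parts turns (2) into

$$A(p)=m(0)+\int_0^pY\,dm,\qquad D(p):=\mu(p)Y(p)-\lambda s(p)=\mu(0)-\lambda-\int_0^pY\,d(-\mu).\tag{12}$$

In this exchange, uniqueness does not require the shape conditions of Theorem 1.

**Theorem 2.** *Let $\mathcal P_n\subset[0,P]$ be finite grids that contain $0$ and $P$ and whose largest gaps $\epsilon_n$ tend to zero. Let $\alpha^n$ be any equilibrium price distribution on $\mathcal P_n$.*

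*(a) Every subsequence of $(\alpha^n)$ has a further subsequence whose distribution functions converge uniformly to that of an equilibrium on $[0,P]$. In particular, such an equilibrium exists.*

*(b) Suppose $q=F^{-1}$ is locally Lipschitz on $(0,1]$, and $\mu(p)=\lambda$ for at most one $p$. Then the equilibrium on $[0,P]$ is unique, and the whole sequence converges to it.*

The first hypothesis in (b) holds whenever $F$ has a continuous positive density on $(0,\bar\delta]$. The second holds for constant demand and for strictly decreasing demand.

**Proof:** (a) Consider a grid equilibrium and an index $j\ge2$ with $\alpha_j>0$. Then $S_j=T_j$ and $S_{j-1}\le T_{j-1}\le A_j/Y_{j-1}^2$. Therefore

$$\frac{\Delta_{j-1}}{q(s_{j-1})}=S_j-S_{j-1}\ge\frac{A_j(Y_{j-1}-Y_j)}{Y_{j-1}^2Y_j}\ge\lambda m_1^2\alpha_j.$$

Let $H(u)=\int_0^uq$, so that $H(s_{j-1})-H(s_j)\le\alpha_jq(s_{j-1})$. Summing over $j$ gives

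$$0\le H(s^n(p))-H(s^n(r))\le\frac{\mu(0)^2}{\lambda}\,(r-p+\epsilon_n),\qquad 0\le p\le r\le P.\tag{13}$$

By Helly's theorem, we may pass to a subsequence along which the monotone strategies $\sigma_n$ converge pointwise to some $\sigma$. Let $\alpha$ be its price distribution. Then $s^n\to s$ on a dense set. Since $H$ has a continuous inverse, (13) shows that $s^n$ converges uniformly to a continuous function. This function equals $s$, because $s$ is right-continuous and $s^n(P)=s(P)=0$.

As $m$ is continuous, $Y^n$ and $A^n$ converge uniformly to the continuous functions $Y\ge0$ and $A\ge m(0)$. Let $r_n\in\mathcal P_n$ tend to $p$. If $p>0$, then $T^n(r_n)\to T(p)$, where the limit may be infinite. If $p=0$, then $T^n(r_n)\ge T^n(0)\to T(0)$.

Given $p$, choose grid points $r_n\to p$, with $r_n=0$ if $p=0$. We can then pass to the limit in

$$\sigma_n(x)-xT^n(\sigma_n(x))\ge r_n-xT^n(r_n)$$

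to obtain $\sigma(x)-xT(\sigma(x))\ge p-xT(p)$. Thus $\sigma$ is an equilibrium.

(b) By (a), it suffices to prove uniqueness.

*Step 1: a formula for $Y$.* An equilibrium has no atom at a price $p>0$. Otherwise, since $A$ is continuous by (12), we would have $T(r)\to A(p)/Y(p-)^2<T(p)$ as $r\uparrow p$, and sellers at $p$ would undercut. So $s$ and $Y$ are continuous on $[0,P]$.

Take $b$, $\tau$ and $S$ from Lemma 1. Since $Y(0)>0$, that lemma rules out $b=0$. Posted prices have finite execution times, so $Y>0$ on $[0,b)$, and hence $Y\ge0$ on $[0,P]$. On $(0,b)$ we have $S\le A/Y^2$, and by continuity equality holds on the support of $\alpha$. As in Lemma 2, $T(0)=\max\{\tau,m(0)\}$. It follows that, for $p<b$,

$$Y(0)=\frac{m(0)}{\max\{\tau,m(0)\}},\qquad \frac1{Y(p)^2}=\max\Big\{\frac1{Y(0)^2},\ \max_{0\le r\le p}\frac{S(r)^+}{A(r)}\Big\}.\tag{14}$$

Indeed, the left side of the second equation dominates every term on the right, because $Y$ is non-increasing. Equality is attained at the largest support point in $(0,p]$. If there is no such point, then $Y(p)=Y(0)$. This is the familiar running maximum formula of Skorokhod's reflection problem.

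*Step 2: comparison.* Take two equilibria with $\tau\le\tilde\tau$, and fix $z<\min\{b,\tilde b\}$. For $p\le z$ let

$$e(p)=\max_{0\le r\le p}\,(\tilde Y(r)-Y(r))^+.$$

By (12),

$$\tilde A(p)-A(p)\le\int_0^pe\,dm,\qquad \lambda(\tilde s(p)-s(p))\le\mu(0)e(p).$$

On $[0,z]$, both $s$ and $\tilde s$ stay in a compact subinterval of $(0,1]$, where $1/q$ is decreasing and Lipschitz. Hence (4) gives $S(p)-\tilde S(p)\le C\int_0^pe(r)\,dr$. Here and below, $C$ denotes a constant independent of $p\in[0,z]$.

Let $\nu(r)=r+m(r)$. Since $A,\tilde A\ge m(0)$ and $\tilde S$ is bounded on $[0,z]$, we obtain

$$\frac{S(p)^+}{A(p)}-\frac{\tilde S(p)^+}{\tilde A(p)}\le C\int_0^pe\,d\nu.$$

Also $\tilde Y(0)\le Y(0)$. By (14), the same bound holds for $Y(p)^{-2}-\tilde Y(p)^{-2}$. For numbers in $(0,1]$ we have $(\tilde Y-Y)^+\le(Y^{-2}-\tilde Y^{-2})^+$. Thus $e(p)\le C\int_0^pe\,d\nu$. As $\nu$ is continuous and increasing, Gronwall's inequality gives $e=0$.

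Let $z\uparrow\min\{b,\tilde b\}$. By (12), $\tilde s\le s$ up to this point, so $\tilde b\le b$. Using (12) and (4) again, we conclude that

$$\tilde Y\le Y,\qquad \tilde A\le A,\qquad \tilde S\ge S+\tilde\tau-\tau\qquad\text{on }[0,\tilde b).\tag{15}$$

If $\tau=\tilde\tau$, symmetry gives $\alpha=\tilde\alpha$.

*Step 3: the case $\tau<\tilde\tau$ is impossible.* Suppose first that $\tilde Y(\tilde b)>0$. Then $\tilde b=b=P$ by Lemma 1. Since $s(P)=\tilde s(P)=0$, (12) gives

$$\mu(P)\big(Y(P)-\tilde Y(P)\big)+\int_0^P(Y-\tilde Y)\,d(-\mu)=0.$$

Both terms are non-negative, so $Y(P)=\tilde Y(P)>0$. The point $P$ lies in the support of $\alpha$ and is not an atom, so there are support points $r\uparrow P$. At these points (15) gives

$$\frac{A(r)}{Y(r)^2}+\tilde\tau-\tau\le\tilde S(r)\le\frac{A(r)}{\tilde Y(r)^2}.$$

Letting $r\uparrow P$ yields $\tilde\tau\le\tau$, a contradiction.

Suppose instead that $\tilde Y(\tilde b)=0$. Then $\tilde D(\tilde b)=0$, while $D(\tilde b)\ge D(P)=\mu(P)Y(P)\ge0$. Hence

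$$\int_0^{\tilde b}(Y-\tilde Y)\,d(-\mu)=\tilde D(\tilde b)-D(\tilde b)\le0.\tag{16}$$

Let $J=\{p\in[0,\tilde b):\tilde Y(p)<1\}$. This is an interval of positive length, and $\tilde\alpha(J)=1$. We claim that $\tilde Y<Y$ on $J$. This is clear where $Y(p)=1$. Elsewhere, the term attaining the maximum in (14) exceeds one. The corresponding term for the second equilibrium is strictly larger, by the formula for $Y(0)$ or by (15). This proves the claim.

By (15) and (16), $\mu$ must then be constant on $J$. Since $0=\tilde Y(\tilde b)=1-\lambda\int_Jm\,d\tilde\alpha$, the constant is $\lambda$. This contradicts the hypothesis. ∎

The hypothesis on the clearing price is needed. Take $P=5$, $\lambda=1$, $\mu(p)=\max\{2-p,1\}$ and $F(x)=x^{1/3}$ on $[0,1]$, so that $q(u)=u^3$. For $c\in[2,3]$ let $\sigma(x)=c+2(1-x^{1/3})$. Prices are then uniform on $[c,c+2]$. On $[c,c+2)$ the execution time $T=s^{-2}$ is convex and $T'(\sigma(x))=1/x$, so $\sigma(x)$ is optimal among these prices. Higher prices have $T=\infty$. Lower prices have $T=m$, which equals one on $[1,c]$ and is at least $1/2$ on $[0,1]$, so they are worse than $c$. Every $c\in[2,3]$ thus gives an equilibrium.

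### 3.1 Inelastic demand

For constant demand and uniform waiting costs, Iyengar and Kumar solve the limiting differential equation. On a sufficiently long grid the equilibrium can also be found exactly. Let $\rho=\lambda/\mu<1$ and $K=\bar\delta\rho/(\mu(1-\rho))$.

**Lemma 4.** *Suppose demand is constant, $F$ is uniform, all $\Delta_j$ equal $\epsilon$, and $n=\lceil K/\epsilon\rceil\le N$. Put $v_k=1$ for $k\ge n$, and $v_k=k\epsilon/(Kv_{k+1})$ for $k=n-1,\dots,0$. The unique equilibrium uses exactly the $n$ highest prices, and*

$$s_{N-k}=\frac{(1-\rho)v_k}{1-\rho v_k},\qquad 0\le k\le N.\tag{17}$$

**Proof:** Let $r_k=v_k/v_{k+1}$. We claim that $k/(k+1)\le r_k<1$ for $1\le k<n$. For $k=n-1$ this follows from the choice of $n$. The identity $r_{k-1}r_k=(k-1)/k$ then gives it by downward induction. Hence $0=v_0<\dots<v_n=1$, and (17) defines a distribution with the stated support.

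For this distribution $Y_{N-k}=(1-\rho)/(1-\rho v_k)$. Formula (1) gives

$$q(s_{N-k})\,(T_{N-k+1}-T_{N-k})=Kv_k(v_{k+1}-v_{k-1}),\qquad 1\le k<N.$$

For $k<n$ the right side equals $\epsilon$, so each cutoff type is indifferent between its two adjacent prices. For $k\ge n$ it is at most $\epsilon$ and $q(s_{N-k})=\bar\delta$, so no type gains by moving down to an unused price. The cutoff strategy is therefore an equilibrium. It is unique by Theorem 1(c). ∎

The bounds on $r_k$ give $|v_k^2-k\epsilon/K|\le\epsilon/K$ for $k<n$. For fixed $P\ge K$, the limit as $\epsilon\to0$ is therefore

$$s(p)=\frac{(1-\rho)\sqrt{(P-p)/K}}{1-\rho\sqrt{(P-p)/K}},\qquad P-K\le p\le P.$$

This is the distribution in Lemma 3 of Iyengar and Kumar (2006), translated from $[0,K]$ to $[P-K,P]$. Their formula thus gives the correct shape when $P\ge K$, while the highest allowed price fixes its location.

## 4 Conclusion and extensions

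On a finite grid, the waiting cost distributions that guarantee uniqueness with two prices and inelastic demand also guarantee it with any number of prices and any non-increasing demand, subject to the same bound on the load. Under the hypotheses of Theorem 2(b), any remaining equilibria approach one another as the tick size vanishes. The following questions remain open.

(a) Theorem 1 is sharp over classes of markets. A particular market can have a unique equilibrium when the conditions fail, and for a single market Lemma 3 gives only a sufficient test.

(b) We have not obtained a rate of convergence in Theorem 2, and we do not know whether its Lipschitz hypothesis can be removed.

(c) Our proofs use the fact that the execution time at a price depends only on the orders at or below it. Exchanges in which buyers also queue would need a further argument.
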